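# An order barrier for the global convergence of gradient-descent retractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-descent retractions of Charous and Lermusiaux approximate the truncated singular value decomposition by repeatedly applying an optimal perturbative retraction of order $k$. We determine for which $k$ this iteration is a descent method and for which $k$ it converges globally. The target is a fixed matrix of rank at least $r$, and the first iterate is assumed to have rank $r$, which holds for almost every start. For $k\le4$, no iteration after the first increases any singular value of the residual. The iterates always converge, and from almost every start the limit is a best rank-$r$ approximation. No step-size restriction or spectral gap is needed. For every $k\ge5$ and all matrix dimensions $m,n>r$, descent can fail, and an open set of targets has attracting fixed points that are not even critical points. For suitable large targets, a random initial subspace then fails with probability arbitrarily close to one. At every order, a rank-$r$ target is recovered exactly in two iterations.

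**Key words.** dynamical low-rank approximation, retraction, fixed-rank matrix manifold, Riccati equation, global convergence, order barrier

**AMS subject classifications.** 65F55, 65F15, 15A42, 37C25

## 1. Introduction

Low-rank time integrators must repeatedly return to the manifold $\mathscr M_r$ of real $m\times n$ matrices of rank $r$. A time step from $X_i\in\mathscr M_r$ produces a matrix $\chi=X_i+\Delta t\,\overline{\mathscr L}$, usually of higher rank, and one would like to solve
$$\min_{X\in\mathscr M_r}\|\chi-X\| \tag{1.1}$$
without computing a singular value decomposition (SVD). Retractions are a standard way to do so approximately; see [12] for their relation to low-rank integrators.

Building on [3], Charous and Lermusiaux [4] introduced *optimal perturbative retractions* $\mathcal R^{\mathrm{opt}\text{-}k}$. These expand the dominant left singular subspace to order $k$ and project the target onto the result. Formulas are given in [4] for $k\le4$, and the construction extends to every $k$. Repeating the retraction on the residual gives their *gradient-descent retraction*,
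$$X^{(j+1)}=\mathcal R^{\mathrm{opt}\text{-}k}_{X^{(j)}}\big(\chi-X^{(j)}\big),\qquad X^{(0)}\in\mathscr M_r. \tag{1.2}$$
They prove that $\|X^{(j)}\|\le\|\chi\|$ for $j\geq1$, and they analyze convergence from nearby starts. However, they also use such iterations right after the rank is augmented, when no nearby start is available. This raises the question we study: is (1.2) actually a descent method, and does it find the solution of (1.1) from far away? The iteration has no line search, and the series it truncates may diverge at the point where it is evaluated.

The closest earlier results concern other iterations. Alternating least squares for (1.1) is subspace iteration, whose convergence is classical [10, 15]. The projector-splitting integrator is exact on rank-$r$ data under a nondegeneracy condition [9]. Kolesnikov and Oseledets [6] prove local convergence of fixed-point iterations that use this integrator as a retraction, and they give a counterexample in which the target moves with the iterate. Riemannian steepest descent with a controlled step size is analyzed in [2]. The dynamics of perturbation theory about a fixed eigenbasis are studied in [5], whereas (1.2) expands about a new point at every iteration. Extraneous fixed points of high-order methods are familiar from scalar root finding [16]. We will see that (1.2) reduces to subspace iteration for $k\le2$. For $k\ge3$, we know of no earlier global result.

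In this paper, we show that the answer changes between orders four and five. In section 2, we reduce (1.2) to a map on subspaces. At every order, this gives two-step termination for rank-$r$ targets and, when $\sigma_r>\sigma_{r+1}$, a region of convergence that does not depend on $\sigma_1/\sigma_r$. In section 3, we prove for $k\le4$ that each singular value of the residual is nonincreasing from $X^{(1)}$ on, and that almost every start leads to a solution of (1.1). The main tool is a sum-of-squares identity, Lemma 3.1. In section 4, we show that both properties fail for every $k\ge5$. We conclude in section 5.

Throughout, $1\le r<\min(m,n)$, the target $\chi$ is fixed, and $\operatorname{rank}\chi\ge r$. Arithmetic is exact, and we do not use the pseudoinverse threshold or the adaptive choice of order in [4]. A start is *admissible* if $X^{(1)}$ has rank $r$, which is needed to define $X^{(2)}$. "Almost every" refers to the volume measure of the manifold in question.

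| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_2$ | Frobenius and spectral norms |
| $\sigma_1\ge\sigma_2\ge\cdots$ | Singular values of $\chi$ |
| $A$ | $\chi\chi^T$ |
| $\mathcal U,\ \Pi_{\mathcal U}$ | An $r$-dimensional subspace of $\mathbb R^m$ and its orthogonal projector |
| $U,\ U_\perp$ | Orthonormal bases of $\mathcal U$ and $\mathcal U^\perp$ |
| $H,\ B,\ C$ | $U^TAU,\ U_\perp^TAU,\ U_\perp^TAU_\perp$ |
| $S$ | The Schur complement $C-BH^{-1}B^T\succeq0$ |
| $f(\mathcal U)$ | $\lVert\chi-\Pi_{\mathcal U}\chi\rVert^2=\operatorname{tr}C$ |
| $q$ | $\lceil k/2\rceil$ |

## 2. Gradient-descent retractions of arbitrary order

### 2.1. Derivation

We first recall the retraction of [4]. Let $X=UZ^T\in\mathscr M_r$ and $\chi_t=X+t(\chi-X)$. For small $t$, the dominant $r$-dimensional left singular subspace of $\chi_t$ is the range of $U+U_\perp W(t)$, where $W(t)=\sum_{j\ge1}t^jW_j$. Let $H_t,B_t,C_t$ be the blocks of $\chi_t\chi_t^T$ in the basis $[U\ U_\perp]$. Invariance of the subspace is the usual Riccati equation [14],
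$$B_t+C_tW=W(H_t+B_t^TW). \tag{2.1}$$
Since $H_0=Z^TZ$ is invertible and $B_0$ and $C_0$ vanish, this determines the $W_j$ recursively. The retraction truncates the series and sets $t=1$:
$$\mathcal R^{\mathrm{opt}\text{-}k}_X(\chi-X)=\Pi_{\mathcal U^+}\chi,\qquad \mathcal U^+=\operatorname{ran}\Big(U+U_\perp\sum_{j=1}^kW_j\Big). \tag{2.2}$$
The $j$th correction in [4], multiplied by $\Delta t^j$, is our $U_\perp W_j$.

The matrices $U_\perp W_jU^T$ are polynomials in $X$, $\chi$, their transposes, and the Moore–Penrose inverse of $XX^T$. Hence, if $X=YZ^T$ is any full-rank factorization, (2.2) is a rational map of the factors $(Y,Z)$.

Every iterate after the start has the form $X^{(j)}=\Pi_{\mathcal U^{(j)}}\chi$. Consider, therefore, $X=\Pi_{\mathcal U}\chi$. It has rank $r$ exactly when $H\succ0$, in which case we call $\mathcal U$ *regular*. Now $\chi_t=(\Pi_{\mathcal U}+t\Pi_{\mathcal U^\perp})\chi$, so the blocks in (2.1) are $H$, $tB$, and $t^2C$. It follows that $W(t)=t\,w(t^2)$, where $w(s)=\sum_{j\ge0}s^jw_j$ is the unique power series satisfying
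$$B+sCw=wH+s\,wB^Tw. \tag{2.3}$$
Its coefficients are
$$w_0=BH^{-1},\qquad w_j=\Big(Cw_{j-1}-\sum_{i=0}^{j-1}w_iB^Tw_{j-1-i}\Big)H^{-1}. \tag{2.4}$$
In particular, $w_1=Sw_0H^{-1}$. All even-order corrections vanish, and for $j\ge1$ we have $\mathcal U^{(j+1)}=\Phi_q(\mathcal U^{(j)})$, where
$$\Phi_q(\mathcal U)=\operatorname{ran}\big(U+U_\perp(w_0+\dots+w_{q-1})\big). \tag{2.5}$$
Thus orders $2q-1$ and $2q$ differ only in the first iteration. The map $\Phi_1(\mathcal U)=A\mathcal U$ is subspace iteration.

If $\mathcal U$ is regular, then $\Pi_{\mathcal U}\chi$ is a critical point of (1.1) exactly when $B=0$, that is, when $\mathcal U$ is $A$-invariant. Such points are fixed by the iteration. In particular, a solution of (1.1) is an admissible start. By rationality, almost every start is admissible.

### 2.2. Analysis

We begin with three structural properties. We write $\Phi_q^A$ when the matrix needs to be specified.

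**Lemma 2.1.** *Let $\mathcal U$ be regular and $q\ge1$.*

*(a) The columns of $U+U_\perp w_0$ and of every $U_\perp w_j$, $j\geq 1$, lie in $\operatorname{ran}\chi$. Hence $\Phi_q(\mathcal U)\subseteq\operatorname{ran}\chi$, and $\Phi_q(\mathcal U)$ is regular.*

*(b) Multiplying $A$ by a positive scalar does not change $\Phi_q$. If $A=\bigoplus A_i$ and $\mathcal U=\bigoplus\mathcal U_i$ with respect to one orthogonal decomposition, then $\Phi_q^A(\mathcal U)=\bigoplus\Phi_q^{A_i}(\mathcal U_i)$. Summands $\mathcal U_i$ that are zero or fill their component are left unchanged.*

*(c) If $A\succ0$, then $\Phi_q^A(\mathcal U)^\perp=\Phi_q^{A^{-1}}(\mathcal U^\perp)$.*

*Proof.* With $V(s)=U+U_\perp w(s)$, equation (2.3) is equivalent to
$$A(\Pi_{\mathcal U}+s\Pi_{\mathcal U^\perp})V(s)=V(s)\big(H+sB^Tw(s)\big). \tag{2.6}$$
The last factor is invertible for small $s$. So the columns of $V(s)$, and hence those of its Taylor coefficients, lie in $\operatorname{ran}A=\operatorname{ran}\chi$. Since $A$ is positive definite on its range, (a) follows.

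Part (b) follows from (2.4), because $H$, $B$, and $C$ are block diagonal in adapted bases.

For (c), take a small real $s\ne0$. The orthogonal complement of $\operatorname{ran}V(s)$ is $\operatorname{ran}(U_\perp-Uw(s)^T)$. By (2.6), it is invariant under $(\Pi_{\mathcal U}+s\Pi_{\mathcal U^\perp})A$. It is therefore invariant under $s$ times the inverse of this matrix, which is $A^{-1}(\Pi_{\mathcal U^\perp}+s\Pi_{\mathcal U})$. By uniqueness, $-w(s)^T$ is the series (2.3) for the pair $(A^{-1},\mathcal U^\perp)$. Truncating it gives (c). ∎

**Corollary 2.2.** *For every order and every admissible start, all iterates are defined and have rank $r$. If $\operatorname{rank}\chi=r$, then $X^{(2)}=\chi$.*

*Proof.* Apply Lemma 2.1(a). If $\operatorname{rank}\chi=r$, the only $r$-dimensional subspace of $\operatorname{ran}\chi$ is $\operatorname{ran}\chi$ itself. ∎

This replaces the local superlinear convergence proved in [4] by finite termination. It explains the experiment in [4, section 3.3] in which all orders reach machine precision in two iterations.

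Next, we examine the iteration near a regular invariant subspace. Write $A=\operatorname{diag}(\Lambda,\Lambda')$, where $\Lambda\succ0$ acts on that subspace. We say that $\operatorname{ran}\binom IT$ has *slope* $T$. Multiplication by $A$ acts on slopes by the linear map
$$\mathcal GT=\Lambda'T\Lambda^{-1}.$$
Let $\mathcal U$ have slope $T$, and choose $U=\binom IT(I+T^TT)^{-1/2}$ and $U_\perp=\binom{-T^T}{I}(I+TT^T)^{-1/2}$. Put $v=(I+TT^T)^{-1/2}w\,(I+T^TT)^{1/2}$. Then $\operatorname{ran}(U+U_\perp w)$ has slope
$$\psi(v)=(T+v)(I-T^Tv)^{-1}=T+v+\eta(v),\qquad \eta(v)=(T+v)T^Tv(I-T^Tv)^{-1}.$$
Equation (2.6) becomes $\psi(v)=\mathcal G\psi(sv)$, or
$$v=(I-s\mathcal G)^{-1}\big[-(I-\mathcal G)T-\eta(v)+\mathcal G\eta(sv)\big]. \tag{2.7}$$
The coefficients $v_j$ are analytic in $T$ and vanish at $T=0$. Since $\eta$ is of third order,
$$v_j=-\mathcal G^j(I-\mathcal G)T+\mathcal O(\|T\|^3). \tag{2.8}$$
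The new slope is $T^+=\psi(v_0+\dots+v_{q-1})$. The sum telescopes, so the derivative of $\Phi_q$ at the invariant subspace is $\mathcal G^q$. At the dominant subspace, the remainder can be bounded uniformly in $q$.

**Lemma 2.3.** *Suppose that $\rho=\sigma_{r+1}^2/\sigma_r^2<1$, and let $\gamma=1-\rho$. Measure slopes from the dominant subspace, and let $\tau=\|T\|_2$, the tangent of the largest principal angle. If $\tau\le\gamma/10$, then for every $q$,*
$$\|T^+\|_2\le\big(\rho^q+39\tau^2/\gamma^3\big)\tau.$$
*In particular, the iteration converges to the truncated SVD at every order once $\tau\le\gamma^2/10$.*

*Proof.* Give power series the submultiplicative norm $|v|=\sum_j\|v_j\|_2$. In this norm, $\mathcal G$ is bounded by $\rho$ and $(I-s\mathcal G)^{-1}$ by $1/\gamma$. On the ball $|v|\le3\tau/\gamma$, we have $\tau|v|\le0.03$ and $|T+v|\le4\tau/\gamma$. Therefore $|\eta(v)|\le13\tau^3/\gamma^2$, and the derivative of $\eta$ is bounded by
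$$\frac{3\tau^2}{0.97\,\gamma}+\frac{4\tau^2}{0.97^2\,\gamma}\le\frac{8\tau^2}\gamma .$$
The right-hand side of (2.7) thus has norm at most $2.26\,\tau/\gamma$ and Lipschitz constant at most $0.16$. It has a fixed point in the ball, which is our series by uniqueness in (2.3).

This fixed point is within $26\tau^3/\gamma^3$ of $-(I-s\mathcal G)^{-1}(I-\mathcal G)T$. The map $v\mapsto\bar v=\sum_{j<q}v_j$ does not increase the norm, and $T^+=T+\bar v+\eta(\bar v)$. Hence $\|T^+-\mathcal G^qT\|_2\le39\tau^3/\gamma^3$. If $\tau\le\gamma^2/10$, this gives $\|T^+\|_2\le(1-0.61\gamma)\tau$. ∎

For example, let $\chi=X^{(0)}+\Delta t\,\overline{\mathscr L}$ with $X^{(0)}$ and $\overline{\mathscr L}$ fixed and $\Delta t\to0$. Then $\rho=\mathcal O(\Delta t^2)$, and the first iterate has $\tau=\mathcal O(\Delta t^{k+1})$. After $j\ge1$ iterations, the distance to the truncated SVD is $\mathcal O(\Delta t^{\,k+1+2q(j-1)})$. Locally, then, nothing distinguishes order four from order five except a gain in accuracy.

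## 3. Descent through fourth order

### 3.1. Derivation

We treat all $k\le4$ together by introducing a weight $\omega$:
$$\Psi_\omega(\mathcal U)=\operatorname{ran}(U+U_\perp W),\qquad W=w_0+\omega w_1.$$
Thus $\Psi_0=\Phi_1$ and $\Psi_1=\Phi_2$. In the basis $[U\ U_\perp]$,
$$A=\begin{bmatrix}I\\w_0\end{bmatrix}H\begin{bmatrix}I\\w_0\end{bmatrix}^T+\begin{bmatrix}0&0\\0&S\end{bmatrix}.$$
Up to zeros, the squared singular values of the current residual $\chi-\Pi_{\mathcal U}\chi$ are the eigenvalues of
$$C=S+w_0Hw_0^T.$$
The complement of the new subspace has the basis $\binom{-W^T}{I}$. So the squared singular values of the new residual are, up to zeros, the eigenvalues of the pencil $N-\lambda D$, where
$$N=S+\omega^2w_1Hw_1^T,\qquad D=I+WW^T.$$
We compare $N-\lambda D$ with $C-\lambda I$ after a congruence that depends on $\lambda$.

**Lemma 3.1.** *Let $\mathcal U$ be regular, and choose $U$ so that $H=\operatorname{diag}(h_1,\dots,h_r)$. Let $a_j$ and $c_j$ be the columns of $w_0$ and $w_1$. For $\lambda>0$, put $J=I-2S/\lambda$ and*
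$$E_\lambda=J(C-\lambda I)J-(N-\lambda D).$$
*Then*
$$E_\lambda=\frac4{\lambda^2}S(S-\lambda I)^2+\sum_{j=1}^r(h_j+\lambda)\,e_je_j^T+\sum_{j=1}^r\frac{h_j^2}{h_j+\lambda}\Big(\omega(4-\omega)+\frac{4h_j}\lambda\Big)c_jc_j^T, \tag{3.1}$$
*where $e_j=a_j+\dfrac{\omega\lambda^2-2h_j^2}{\lambda(h_j+\lambda)}\,c_j$.*

*Proof.* Since $J$ commutes with $S$ and $J^2-I=4S(S-\lambda I)/\lambda^2$,
$$J(S-\lambda I)J-(S-\lambda I)=\frac{4}{\lambda^2}S(S-\lambda I)^2 .$$
The remaining terms of $E_\lambda$ are $Jw_0Hw_0^TJ+\lambda WW^T-\omega^2w_1Hw_1^T$. Because $Sa_j=h_jc_j$, their sum is
$$\sum_j\big(h_j\alpha_j\alpha_j^T+\lambda\beta_j\beta_j^T-\omega^2h_jc_jc_j^T\big),\qquad \alpha_j=a_j-\frac{2h_j}\lambda c_j,\quad\beta_j=a_j+\omega c_j .$$
Dropping the index, we have $e=(h\alpha+\lambda\beta)/(h+\lambda)$ and
$$h\alpha\alpha^T+\lambda\beta\beta^T=(h+\lambda)ee^T+\frac{h\lambda}{h+\lambda}(\beta-\alpha)(\beta-\alpha)^T.$$
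As $\beta-\alpha=(\omega+2h/\lambda)c$, the total coefficient of $cc^T$ is
$$\frac{h\lambda}{h+\lambda}\Big(\omega+\frac{2h}\lambda\Big)^2-\omega^2h=\frac{h^2}{h+\lambda}\Big(\omega(4-\omega)+\frac{4h}\lambda\Big).\qquad∎$$

### 3.2. Analysis

For $0\le\omega\le4$, every term in (3.1) is positive semidefinite. This gives descent in all unitarily invariant norms at once.

**Theorem 3.2.** *Let $\mathcal U$ be regular, $0\le\omega\le4$, and $\mathcal U^+=\Psi_\omega(\mathcal U)$. Then*
$$\sigma_i(\chi-\Pi_{\mathcal U^+}\chi)\le\sigma_i(\chi-\Pi_{\mathcal U}\chi)\qquad\text{for every }i.$$
*Moreover, $f(\mathcal U^+)<f(\mathcal U)$ unless $\mathcal U$ is $A$-invariant.*

*Proof.* If $B=0$, then $\mathcal U^+=\mathcal U$, so assume $B\ne0$. Let $\mathcal K$ be the smallest $S$-invariant subspace containing $\operatorname{ran}w_0$. The matrices $S,C,N,D$ are block diagonal with respect to $\mathcal K\oplus\mathcal K^\perp$. On $\mathcal K^\perp$, we have $C=N=S$ and $D=I$, so this block contributes the same eigenvalues before and after the step.

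We claim that $E_\lambda\succ0$ on $\mathcal K$ for every $\lambda>0$. If $\xi^TE_\lambda\xi=0$, then (3.1) gives $S^2\xi=\lambda S\xi$ and $c_j^T\xi=a_j^T\xi=0$ for all $j$. Thus $w_0^T\xi=w_0^TS\xi=0$, and hence $w_0^TS^l\xi=0$ for all $l\ge0$. This means $\xi\perp\mathcal K$, which proves the claim.

Let $\mu_i$ and $\mu_i^+$ be the decreasingly ordered eigenvalues of $C$ and of the pencil, both restricted to $\mathcal K$. Suppose that $\lambda=\mu_i^+>0$. There is an $i$-dimensional subspace $\mathcal E\subseteq\mathcal K$ on which the quadratic form of $N-\lambda D$ is nonnegative. By the claim,
$$(J\xi)^T(C-\lambda I)(J\xi)>0\qquad\text{for all nonzero }\xi\in\mathcal E.$$
In particular, $J\mathcal E$ has dimension $i$, and the Courant–Fischer theorem gives $\mu_i>\mu_i^+$. If $\mu_i^+=0$, then $\mu_i\ge\mu_i^+$ trivially. Since $w_0\ne0$, we have $\mu_1>0$, so $\mu_1>\mu_1^+$ in either case.

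Adding the common eigenvalues from $\mathcal K^\perp$ to both lists preserves the ordered inequalities and the strict inequality between the sums. ∎

To pass from descent to convergence, we use two standard results.

- *The Łojasiewicz inequality* [8]. If $f$ is real analytic, each point $p$ has a neighborhood on which $|f-f(p)|^\vartheta\le c\|\operatorname{grad}f\|$ for some $\vartheta\in(0,1)$ and $c>0$.
- *The center-stable manifold theorem* [13, Theorem III.7]. Suppose a smooth map has a fixed point at which its derivative is invertible and has an eigenvalue of modulus greater than one. Then the fixed point has an open neighborhood such that all points whose forward orbits stay in it lie in a submanifold of positive codimension.

We apply them in the manner of [1] and [7], respectively. By (2.8), the derivative of $\Psi_\omega$ at a regular invariant subspace is $\phi_\omega(\mathcal G)$, where
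$$\phi_\omega(x)=1-(1-x)(1+\omega x)=x(1-\omega+\omega x).$$
The eigenvalues of $\mathcal G$ are the ratios of eigenvalues of $\Lambda'$ to eigenvalues of $\Lambda$.

**Lemma 3.3.** *Let $A\succ0$ and $0\le\omega\le4$. Every orbit of $\Psi_\omega$ converges to an $A$-invariant subspace. Suppose also that no ratio of eigenvalues of $A$ is a zero of $\phi_\omega$, which is automatic for $\omega\le1$. Then the limit minimizes $f$ for almost every initial subspace.*

*Proof.* Both $f$ and $\Psi_\omega$ are analytic on the Grassmann manifold, which is compact and connected. We have $\|\operatorname{grad}f\|=2\|B\|$. The step length is at most $\|W\|$, which is $\mathcal O(\|B\|)$ uniformly. Also uniformly,
$$\begin{aligned}f(\mathcal U)-f(\mathcal U^+)&=\operatorname{tr}\big[(I+W^TW)^{-1}(H+W^TB+B^TW+W^TCW)\big]-\operatorname{tr}H\\&=\operatorname{tr}\big[W^T(2B+SW-WH)\big]+\mathcal O(\|B\|^4).\end{aligned}$$
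Diagonalize $H$ and $S$, and put $x_{ij}=S_{ii}/h_j$. Then $W_{ij}=(1+\omega x_{ij})B_{ij}/h_j$, and the leading term is
$$\sum_{i,j}\frac{B_{ij}^2}{h_j}(1+\omega x_{ij})\big(1+x_{ij}-\omega x_{ij}(1-x_{ij})\big)\ge\frac7{16}\,\frac{\|B\|^2}{\|A\|_2}.$$
Here the last factor is at least $1-3x+4x^2\ge7/16$ for $x\le1$, and at least $2$ for $x\geq1$. Consequently,
$$f(\mathcal U)-f(\mathcal U^+)\ge c_1\|B\|^2 \tag{3.2}$$
for some $c_1>0$ when $\|B\|$ is small. By Theorem 3.2 and compactness, (3.2) holds everywhere after decreasing $c_1$.

Along an orbit, $f$ decreases to a limit $f_\infty$. Put $d_j=f(\mathcal U^{(j)})-f_\infty$. If some $d_j=0$, then $B^{(j)}=0$ by (3.2), and the orbit is eventually constant. Otherwise, cover the compact level set $\{f=f_\infty\}$ by finitely many Łojasiewicz neighborhoods. This gives one $\vartheta\in(0,1)$ and one $c$ with $d_j^\vartheta\le c\|B^{(j)}\|$ for all large $j$. By concavity and (3.2),
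$$d_j^{1-\vartheta}-d_{j+1}^{1-\vartheta}\ge(1-\vartheta)d_j^{-\vartheta}(d_j-d_{j+1})\ge c_2\|B^{(j)}\|$$
with $c_2>0$. The step lengths are therefore summable, and the orbit converges to a subspace with $B=0$.

At an invariant subspace that does not minimize $f$, the map $\mathcal G$ has an eigenvalue $x>1$, and $\phi_\omega(x)>1$. Under the additional hypothesis, $\phi_\omega(\mathcal G)$ is invertible. Cover all such subspaces by countably many center-stable neighborhoods. An orbit with a nonminimizing limit eventually stays in one of them, so it enters a fixed null set.

The map $\Psi_\omega$ is analytic and has an invertible derivative somewhere, so it is a local diffeomorphism outside a null set. Preimages of null sets are therefore null. A countable union over the time of entry completes the proof. ∎

**Theorem 3.4.** *Let $k\le4$ and $\operatorname{rank}\chi\ge r$. For every admissible start, each singular value of $\chi-X^{(j)}$ is nonincreasing for $j\ge1$, and $X^{(j)}$ converges to a critical point of (1.1). The limit is a best rank-$r$ approximation*

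*(a) for almost every $X^{(0)}\in\mathscr M_r$, and*

*(b) whenever $\|\chi-X^{(j)}\|_2<\sigma_r$ for some $j\ge1$.*

*Proof.* Monotonicity is Theorem 3.2. By Corollary 2.2, we may assume $\operatorname{rank}\chi>r$. Let $\mathbb G$ be the Grassmann manifold of $r$-dimensional subspaces of $\operatorname{ran}\chi$. By Lemma 2.1(a) and (b), the iteration runs in $\mathbb G$ from $j=2$ on, with $A$ replaced by its positive definite restriction. Lemma 3.3 gives convergence. It also shows that the limit is optimal unless $\mathcal U^{(2)}$ lies in a certain null subset of $\mathbb G$.

The map $X^{(0)}\mapsto\mathcal U^{(2)}\in\mathbb G$ is a submersion at a solution of (1.1). Indeed, on starts $\Pi_{\mathcal U}\chi$ with $\mathcal U\in\mathbb G$ it equals $\Phi_q\circ\Phi_q$, whose derivative there is the invertible map $\mathcal G^{2q}$. The projector onto $\mathcal U^{(2)}$ is rational in the factors of $X^{(0)}$, so the map is a submersion outside a proper algebraic set of factors. It therefore pulls null sets back to null sets. This proves (a).

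In case (b), monotonicity shows that all eigenvalues of $A$ on the complement of the limiting subspace are smaller than $\sigma_r^2$. That subspace is therefore the dominant one. ∎

The threshold in (b) is sharp when $\sigma_r>\sigma_{r+1}>0$. Replacing the $r$th singular triplet of the truncated SVD by the $(r+1)$st gives a nonoptimal fixed point whose residual has spectral norm $\sigma_r$.

### 3.3. Illustration

For $r=1$ and $\mathcal U=\operatorname{span}(u)$, formula (2.4) gives
$$\Phi_2(\mathcal U)=\operatorname{span}\big(A(A-\kappa I)u\big),\qquad\kappa=\|B\|^2/H.$$
So $\Phi_2$ is not two steps of the power method, although the two maps have the same derivative at invariant subspaces. The shift $\kappa$ can lie inside the spectrum, and the step can overshoot. Theorem 3.2 shows that the error still decreases.

The range of $\omega$ also allows a faster iteration at the same cost. Suppose $\rho=\sigma_{r+1}^2/\sigma_r^2=1-\gamma<1$. Multiplying the third-order correction by four keeps the descent property and gives a local convergence factor of at most
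$$\max_{0\le x\le\rho}|\phi_4(x)|\le\max\big\{9/16,\ (1-\gamma)(1-4\gamma)\big\}.$$
For small gaps this is $1-5\gamma+\mathcal O(\gamma^2)$, compared with $1-2\gamma+\mathcal O(\gamma^2)$ for $\Phi_2$. Polynomial acceleration of subspace iteration is classical [11]. The feature here is that a fixed weight, chosen without spectral information, retains global descent.

## 4. Failure from fifth order on

### 4.1. Derivation

The obstruction is visible in two dimensions. Let $A_0=\operatorname{diag}(1,\rho)$ with $0<\rho<1$, and take
$$U=(\cos\theta,\sin\theta)^T,\qquad U_\perp=(\sin\theta,-\cos\theta)^T.$$
The blocks $H,B,C$ are the scalars
$$a=\cos^2\theta+\rho\sin^2\theta,\qquad b=(1-\rho)\sin\theta\cos\theta,\qquad c=1+\rho-a.$$
Put $z=c/a$ and $x=1-2b^2/(ac)$. From $ac-b^2=\rho$, we obtain
$$\frac\rho{(1+\rho)^2}=\frac{1+x}2\,\frac z{(1+z)^2}. \tag{4.1}$$
As $\theta$ traverses $(0,\pi/2)$, the variable $z$ traverses $(\rho,1/\rho)$ with positive derivative. Together with (4.1), this shows that $(\rho,\theta)\mapsto(x,z)$ is a diffeomorphism from $(0,1)\times(0,\pi/2)$ onto $(-1,1)\times(0,\infty)$.

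The solution of (2.3) is
$$w(s)=\frac a{2sb}\Big(sz-1+\sqrt{1-2xsz+s^2z^2}\Big).$$
Let $P_j$ be the Legendre polynomials. Differentiating their generating function with respect to $x$ gives
$$\frac{\partial^2}{\partial y^2}\sqrt{1-2xy+y^2}=\frac{1-x^2}{(1-2xy+y^2)^{3/2}}=(1-x^2)\sum_{j\ge1}P_j'(x)y^{j-1}.$$
We integrate twice, set $y=sz$, and use $(1-x)z=2b^2/a^2$. It follows that $\Phi_q$ acts on the angle by
$$g(\theta)=\theta-\arctan\Big(\frac ba F_q(x,z)\Big),\qquad F_q(x,z)=1+(1+x)\sum_{j=1}^{q-1}\frac{P_j'(x)}{j(j+1)}z^j. \tag{4.2}$$
The optimal angle is zero, so the step points toward it exactly when $F_q>0$. This locates the barrier: $P_1'=1$, whereas $P_j'$ changes sign on $(-1,1)$ for every $j\ge2$.

### 4.2. Analysis

A sign change in $F_q$ produces a fixed point. We must also show that such a point can attract.

**Lemma 4.1.** *Let $q\ge3$.*

*(a) For every sufficiently small $\rho>0$, there is a $\theta$ with $0<\theta<g(\theta)<\pi/2$.*

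*(b) For some $\rho\in(0,1)$, the map $g$ has a fixed point $\theta_*\in(0,\pi/2)$ with $0<g'(\theta_*)<1$.*

*Proof.* Regard $F_q$ as a smooth function $F(\rho,\theta)$ on $(0,1]\times[0,\pi/2]$. If $\rho=1$ or $\theta\in\{0,\pi/2\}$, then $x=1$. Since $P_j'(1)=j(j+1)/2$, we have $F=\sum_{j=0}^{q-1}z^j>0$ on these three edges.

The polynomial $P_{q-1}'$ has $q-2\ge1$ zeros, all simple and in $(-1,1)$. Choose $x_0\in(-1,1)$ where it is negative. Then $F_q(x_0,z)<0$ for all large $z$. By (4.1), the function $F(\rho,\cdot)$ takes negative values for every small $\rho$. Choosing $\theta$ in the set where it is negative, close to a boundary point of that set, proves (a).

For (b), we first show that $F(\rho,\cdot)$ has only simple zeros for almost every $\rho$. Suppose that $Q^2$ divides $F_q$ for a nonconstant polynomial $Q(x,z)$. The leading coefficient of $F_q$ in $z$ is a multiple of $(1+x)P_{q-1}'(x)$, which has no repeated zero. So the leading coefficient of $Q$ in $z$ is constant, and $Q$ has positive degree in $z$. Then $Q(-1,z)$ is a nonconstant divisor of $F_q(-1,z)=1$, which is impossible.

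Thus $F_q$ is squarefree, and the curve $F_q=0$ has finitely many singular points. At a nonsingular point, $\partial_\theta F=0$ means that the restriction of $\rho$ to the curve has a critical point. Sard's theorem now gives the assertion about simple zeros.

The set $R=\{\rho:\min_\theta F(\rho,\theta)<0\}$ is open and nonempty. Its supremum $\bar\rho$ is less than one, and $F(\bar\rho,\cdot)\ge0$. Every zero of $F(\bar\rho,\cdot)$ is thus an interior minimum, where $\partial_\theta F=0$.

Choose $\rho_l\in R$ tending to $\bar\rho$ such that $F(\rho_l,\cdot)$ has only simple zeros, and let $\theta_l$ be its largest zero. Since $F(\rho_l,\pi/2)>0$, we have $\partial_\theta F(\rho_l,\theta_l)>0$. Along a subsequence, $\theta_l$ tends to a zero of $F(\bar\rho,\cdot)$, so these derivatives tend to zero. By (4.2), $\theta_l$ is a fixed point for the parameter $\rho_l$, and for large $l$ in the subsequence,
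$$g'(\theta_l)=1-\frac ba\,\partial_\theta F(\rho_l,\theta_l)\in(0,1).\qquad∎$$

We now transfer the example to every rank and matrix size.

**Theorem 4.2.** *Let $k\ge5$ and $r\ge1$.*

*(a) There is a $\rho_k>0$, depending only on $k$, such that every target with $0<\sigma_{r+1}^2/\sigma_r^2<\rho_k$ has an admissible start with $\|\chi-X^{(2)}\|>\|\chi-X^{(1)}\|$.*

*(b) For all $m,n>r$, there is a nonempty open set of targets in $\mathbb R^{m\times n}$ with the following property. From a nonempty open set of starts, (1.2) converges to a point that is not a critical point of (1.1).*

*(c) Let $\varepsilon>0$, and let $m$ be sufficiently large. There is a nonempty open set of targets in $\mathbb R^{m\times m}$ with the following property. If $\mathcal U$ is uniformly distributed and $X^{(0)}=\Pi_{\mathcal U}\chi$, then with probability at least $1-\varepsilon$,*
$$\inf_j\|\chi-X^{(j)}\|>\min_{X\in\mathscr M_r}\|\chi-X\|.$$

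*Proof.* (a) Let $u_i$ be the left singular vectors of $\chi$, and set
$$\mathcal U_\theta=\operatorname{span}(u_1,\dots,u_{r-1},\ u_r\cos\theta+u_{r+1}\sin\theta).$$
By Lemma 2.1(b), $\Phi_q(\mathcal U_\theta)=\mathcal U_{g(\theta)}$ with $\rho=\sigma_{r+1}^2/\sigma_r^2$. Also,
$$f(\mathcal U_\theta)=\min f+(\sigma_r^2-\sigma_{r+1}^2)\sin^2\theta.$$
Take $\theta$ from Lemma 4.1(a). Since $g$ is continuous and fixes $0$ and $\pi/2$, we have $\theta=g(\theta_0)$ for some $\theta_0$. The start $\Pi_{\mathcal U_{\theta_0}}\chi$ has the required property.

(b) Call a regular fixed point of $\Phi_q^A$ a *spurious sink* if it is not $A$-invariant and the derivative of $\Phi_q^A$ there has spectral radius less than one. Three operations preserve the existence of a spurious sink.

1. *A small perturbation of $A$.* This follows from the implicit function theorem, since $\Phi_q^A(\mathcal U)$ is smooth in $(A,\mathcal U)$ and the remaining conditions are open.
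2. *Replacing $A\succ0$ by $A\oplus0$.* By Lemma 2.1(a) and (b), the new map takes values in the old Grassmann manifold and agrees with the old map on it. The additional eigenvalues of the derivative are therefore zero.
3. *Replacing $A\succ0$ by $A^{-1}$ and subspaces by their complements.* The two maps are conjugate by Lemma 2.1(c).

Lemma 4.1(b) gives a spurious sink for lines in $\mathbb R^2$. Append $r-1$ zero eigenvalues to $A_0$, perturb them to a small $\delta>0$, and apply the third operation. This yields a spurious sink for $r$-dimensional subspaces of $\mathbb R^{r+1}$. Appending zeros again, we obtain one for the $m\times m$ matrix
$$A=A_0^{-1}\oplus\delta^{-1}I_{r-1}\oplus0. \tag{4.3}$$
This matrix has rank $r+1\le n$, so it equals $\chi\chi^T$ for some $\chi\in\mathbb R^{m\times n}$. By the first operation, every nearby target has a spurious sink $\mathcal U_s$.

For such a target, the continuous map $X^{(0)}\mapsto\mathcal U^{(1)}$ sends $X_s=\Pi_{\mathcal U_s}\chi$ to $\mathcal U_s$. All starts near $X_s$ are therefore admissible and converge to $X_s$. This point is not critical, because $B\ne0$.

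(c) Take $\rho$ and $\theta_*$ from Lemma 4.1(b). Choose a compact interval $\Theta\subset(0,\pi/2)$ centered at $\theta_*$ that $g$ maps into its interior. Let
$$\chi=\operatorname{diag}(I_\ell,\sqrt\rho\,I_{m-\ell}),\qquad\ell=\lfloor m\cos^2\theta_*\rfloor,$$
with $m$ so large that $\ell,m-\ell\ge r$. Let $\mathcal T$ be the compact set of subspaces whose $r$ principal angles $\theta_i$ with $\mathbb R^\ell\times\{0\}$ all lie in $\Theta$.

Each subspace in $\mathcal T$ has a basis $(y_i\cos\theta_i,\ y_i'\sin\theta_i)$, where $\{y_i\}$ and $\{y_i'\}$ are orthonormal families. By Lemma 2.1(b), $\Phi_q$ replaces each $\theta_i$ by $g(\theta_i)$. Hence it maps $\mathcal T$ into the interior of $\mathcal T$. Moreover, $f=\min f+(1-\rho)\sum_i\sin^2\theta_i$, so $\min_{\mathcal T}f>\min f$. By compactness, both properties persist for all nearby targets.

It remains to estimate the probability of $\mathcal T$. A uniform subspace is the range of an $m\times r$ standard Gaussian matrix $\Gamma$. If $\Gamma_1$ consists of its first $\ell$ rows, the numbers $\cos^2\theta_i$ are the eigenvalues of $(\Gamma^T\Gamma)^{-1}\Gamma_1^T\Gamma_1$. By the law of large numbers, this matrix tends to $\cos^2\theta_*\,I_r$ in probability as $m\to\infty$. So the probability of $\mathcal T$ tends to one. ∎

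For invertible targets, such as those in (c), the same random start succeeds with probability one when $k\le4$, by Lemma 3.3. Combining Theorems 3.4 and 4.2 gives the order barrier.

**Corollary 4.3.** *Fix $1\le r<\min(m,n)$ and $k\ge1$, and consider $m\times n$ targets of rank at least $r$. The following are equivalent.*

1. *$k\le4$.*
2. *For every target and admissible start, $\|\chi-X^{(j)}\|$ is nonincreasing for $j\ge1$.*
3. *For every target and admissible start, every singular value of $\chi-X^{(j)}$ is nonincreasing for $j\ge1$.*
4. *For every target, almost every start converges to a best rank-$r$ approximation.*

### 4.3. Illustration

Let $\chi=\operatorname{diag}(\sqrt{19},1)$, $r=1$, and $k\in\{5,6\}$. With this scaling, $a=19\cos^2\theta+\sin^2\theta$ and $b^2=(19-a)(a-1)$. Formula (4.2) gives
$$a^4F_3=p(a),\qquad p(a)=a^4+38a^2-380a+722 .$$
Since $p(3.19)>0.04$ and $p(3.20)=-0.0224$, there is a fixed point with $a\in(3.19,3.20)$. Using $da/d\theta=-2b$, its multiplier is
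$$g'=1+2b^2p'(a)/a^5.$$
On this interval, $-7.8<p'<-5.7$, $34.6<b^2<34.8$, and $330<a^5<336$. Hence $-0.7<g'<-0.1$, and the fixed point attracts. Its error is $\sqrt{20-a}\approx4.10$, while the best rank-one approximation has error $1$.

An increment that is small relative to the state does not exclude such behavior. For $r\ge2$, letting $\delta\to0$ in (4.3) leaves the norm of the residual at the spurious sink unchanged, while $\|X_s\|\to\infty$. Failure thus occurs with $\|\chi-X^{(0)}\|/\|X^{(0)}\|$ arbitrarily small. The state then has one weak, poorly aligned mode, as it may after a rank augmentation.

## 5. Conclusion

For a fixed target, the four optimal perturbative retractions written out in [4] are exactly those whose iteration is guaranteed to descend after the first step and to reach a best approximation from almost every start. The proof rests on the identity (3.1), which compares all singular values of successive residuals without any smallness assumption. The fifth-order correction introduces a coefficient that changes sign, and spurious attractors occur at that order and every higher one.

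High orders remain safe near the dominant subspace when $\sigma_r>\sigma_{r+1}$, on a region that depends only on the relative gap. A high-order inner retraction should therefore be used only once the subspace is known to be accurate. Elsewhere, repeated steps of order at most four have guarantees that higher orders lack.

Several questions remain open. We have not bounded the number of iterations needed to enter the region of Lemma 2.3. We also do not know whether the adaptive choice of order in [3, 4] removes all spurious attractors. Finally, the gradient-descent Runge–Kutta schemes of [4] change the target between inner iterations, and a global theory for them would need to account for that motion.
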